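# Regression in random design and the price of combining warped and ordinary smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In regression with a random design of distribution function $G$, warped wavelet estimators are suited to functions $f$ for which $f\circ G^{-1}$ is smooth. Classical estimators are suited to smooth $f$. We show that a single estimator cannot always serve both purposes, even when $G$ and the smoothness are known. For every $1\le p<\infty$ and $\eta>0$, there are a Muckenhoupt design and a Hölder exponent for which each of the two Hölder balls can be estimated in $\mathbb L_p$ at the rate $n^{-1/2+\eta}$, while their union cannot be estimated faster than $n^{-1/3-\eta}$. For design densities of order $x^{\beta-1}$, $\beta\ge1$, and Hölder exponents above one, we find the worst-case minimax rate over the union, with a logarithmic gap only in boundary cases. This rate has a new elbow, and it can depend on whether $\beta$ is rational.

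*Keywords:* minimax lower bounds; modulus of continuity; Muckenhoupt weights; random design; warped wavelets

## 1. Introduction

Suppose that a function $f$ is observed with noise at random points having distribution function $G$. Kerkyacharian and Picard (2004) estimate $f$ by thresholding its coefficients in the warped basis $\{\psi_{jk}\circ G\}$. Under a Muckenhoupt condition on the design, they obtain the rate $(\log n/n)^{s/(2s+1)}$ in $\mathbb L_p$ when $f\circ G^{-1}$ has smoothness $s$.

Their Section 5.2 points out the main limitation of this result. A smooth $f$ need not give a smooth $f\circ G^{-1}$, and a method that works in the original variable, such as that of Cai and Brown (1998), may then do better. They illustrate this with the densities proportional to $x^\alpha$. The natural improvement would be a procedure that keeps the warped rate and also attains the classical rate when $f$ itself is smooth.

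For quadratic loss and a density bounded from below, one obtains such a procedure by choosing between the two estimators on a second sample. We prove that in general none exists, and we measure what is lost.

First, we construct a design satisfying the Muckenhoupt condition for every $p$, under which each of the two classes can be estimated at nearly the parametric rate once $s$ is large. Over their union, the rate is nearly $n^{-1/3}$, the rate for Lipschitz functions. Almost all the benefit of higher smoothness is therefore lost if we do not know in which of the variables $x$ and $G(x)$ it is measured. The exponent $1/3$ is the worst possible for Muckenhoupt designs and large $s$.

Second, we consider densities of order $x^{\beta-1}$, with $\beta\ge1$, and smoothness $s>1$. If nothing more is assumed about the density, the worst-case minimax exponent over the union is

$$
\min\left\{\frac{s}{2s+1},\ \frac{1+1/p}{3},\ \frac{\mu+1/p}{2\mu+\beta}\right\},
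\qquad
\mu=\begin{cases}\min(m,s)&\text{if }\beta=m/k\text{ in lowest terms},\\ s&\text{if }\beta\text{ is irrational}.\end{cases}
$$

The second term gives an elbow in $p$ even for densities bounded from above and below, although neither class then has one by itself. The third term comes from the identity $x^m=(x^\beta)^k$. It allows a polynomial in $x$ and a polynomial in $G(x)$ to agree everywhere except on a region containing few observations. We also determine the effect of smoothness of the density, which improves the second term and leaves the third unchanged.

Each class has been studied separately. For warped classes, see Chesneau (2007), Kulik and Raimondo (2009), Pham Ngoc (2009) and Chagny (2013). For ordinary classes and vanishing densities, see Gaïffas (2005) and Antoniadis *et al.* (2014).

There is also a general theory for unions of convex sets. Cai and Low (2004) treat linear functionals through a between-class modulus, and Juditsky and Nemirovski (2021) give nearly optimal selection rules for general seminorms, without rates in closed form. Goldenshluger (2009) constructs families of functions that are costly to aggregate in $\mathbb L_p$ for $p>2$, and notes that kernel estimators do not suffer from this difficulty. We know of no earlier lower bound showing a cost for combining warped and ordinary smoothness.

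Section 2 gives the model and the classes. Section 3 states and illustrates the results. Section 4 proves the theorems, using an analytic estimate established in Section 5 and probability bounds established in Section 6.

## 2. Model, warped balls and Muckenhoupt designs

### 2.1. Regression with random design

We observe independent pairs $(X_i,Y_i)$, $1\le i\le n$, with $n\ge2$ and

$$Y_i=f(X_i)+\xi_i .$$

The $\xi_i$ are standard Gaussian and independent of the $X_i$. The $X_i$ have a density $g$ on $[0,1]$, positive almost everywhere. We call their distribution function $G$ the design, and write $G(J)=\int_Jg$ for a set $J$. Throughout,

$$\epsilon=n^{-1/2},\qquad \|u\|_p^p=\int_0^1|u|^p,\qquad \|u\|_G^2=\int_0^1u^2g .$$

For $1\le p<\infty$ and a class $\mathcal F$, put

$$R_n(\mathcal F,G)=\inf_{\hat f}\sup_{f\in\mathcal F}\big(\mathbb E\|\hat f-f\|_p^p\big)^{1/p}.$$

The estimators in this infimum may depend on $G$ and $\mathcal F$. The letters $c,C$ denote positive constants that do not depend on $n$.

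### 2.2. Ordinary and warped Hölder balls

For $\gamma>0$, let $l$ be the largest integer strictly below $\gamma$, and set

$$[u]_\gamma=\sup_{x\ne y}\frac{|u^{(l)}(x)-u^{(l)}(y)|}{|x-y|^{\gamma-l}},\qquad \|u\|_{C^\gamma}=\max_{i\le l}\|u^{(i)}\|_\infty+[u]_\gamma .$$

Thus $C^1$ denotes the Lipschitz functions. By $C^0$ we mean the bounded measurable functions, with the supremum norm.

Fix $s>1$. Let $\mathcal B$ be the unit ball of $C^s[0,1]$, and put

$$\mathcal B^G=\{F\circ G:F\in\mathcal B\},\qquad \mathcal S^G=\{f_0+F\circ G:f_0,F\in\mathcal B\}.$$

Members of $\mathcal B$ are bounded by 1 and are 1-Lipschitz. Our theorems give lower bounds for $\mathcal B\cup\mathcal B^G$ and upper bounds for the larger set $\mathcal S^G$.

If differences are taken inside the interval, $\mathcal B^G$ is bounded in each of the warped Besov spaces $B^G_{s,\pi,\infty}$ of Kerkyacharian and Picard. The lower bounds therefore apply to balls of these spaces too.

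### 2.3. Muckenhoupt designs

Condition $(\mathcal H_p)$ of Kerkyacharian and Picard requires $1/(g\circ G^{-1})$ to be an $A_p$ weight. By their Proposition 9, this is equivalent to

$$\Big(\frac1{|J|}\int_Jg^q\Big)^{1/q}\le C\,\frac{G(J)}{|J|}\quad\text{for all intervals }J\subset[0,1],\qquad \frac1p+\frac1q=1. \tag{1}$$

We call $G$ a *Muckenhoupt design* if (1) holds for some $q>1$. All our examples satisfy

$$\operatorname*{ess\,sup}_Jg\le C\,G(J)/|J|\quad\text{for all intervals }J\subset[0,1], \tag{2}$$

which gives $(\mathcal H_p)$ for every $p$. To check (2), we use the following bound, valid for $\beta\ge1$ and every bounded real interval $J$:

$$\int_J|x|^{\beta-1}\,dx\ge c\,|J|\sup_J|x|^{\beta-1}. \tag{3}$$

It holds because $|x|\ge\frac12\sup_J|x|$ on at least a quarter of $J$.

**Definition 1.** *For $\beta\ge1$, $t\ge0$ and $M>0$, let $\mathcal D=\mathcal D(\beta,t,M)$ be the set of designs with a density of the form*

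$$g(x)=\beta x^{\beta-1}\exp\{\theta(\log x)\},\qquad \|\theta\|_{C^t(-\infty,0]}\le M .$$

For $t=0$, this says only that $g$ is comparable to $x^{\beta-1}$. In particular, $\mathcal D(1,0,M)$ consists of the densities between $e^{-M}$ and $e^M$. For $t>0$, the density also has smoothness $t$, measured in a way that is invariant under dilations about the origin. By (3), condition (2) holds uniformly over $\mathcal D$.

## 3. Minimax properties of the union

### 3.1. A fixed design

**Theorem 1.** (i) *Let $m\ge1$ be an odd integer. There is a design $G$, depending only on $m$ and satisfying* (2), *such that for all $s>1$, $1\le p<\infty$ and $n\ge2$,*

$$R_n(\mathcal B^G,G)\le Cn^{-s/(2s+1)},\qquad R_n(\mathcal B,G)\le Cn^{-s/(2s+m)}, \tag{4}$$

$$R_n(\mathcal B\cup\mathcal B^G,G)\ge c\,n^{-1/3-1/(3mp)}(\log n)^{-2s-2/p}. \tag{5}$$

*For $m=1$, its density lies between $1/2$ and $3/2$.*

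(ii) *For every Muckenhoupt design $G$ there is $s_0$ such that $R_n(\mathcal S^G,G)\le Cn^{-1/3}$ for all $s\ge s_0$ and $1\le p<\infty$.*

Taking $m$ large and then $s$ large gives the statement in the abstract. For such $m$ and $s$, any estimator with the rate $(\log n/n)^{s/(2s+1)}$ on $\mathcal B^G$ has, for large $n$, a maximal risk on $\mathcal B$ at least as large as the right-hand side of (5). No change of basis, thresholding rule or selection method can avoid this loss.

### 3.2. Designs of power type

Let $m(\beta)$ be the numerator of $\beta$ in lowest terms, with $m(\beta)=\infty$ for irrational $\beta$. Put

$$\nu=\min(1+t,s),\qquad \mu=\min(m(\beta),s),$$

$$\rho_1=\frac{s}{2s+1},\qquad \rho_2=\frac{\nu+1/p}{2\nu+1},\qquad \rho_3=\frac{\mu+1/p}{2\mu+\beta},\qquad \rho=\min(\rho_1,\rho_2,\rho_3).$$

Let $N$ be the number of indices $i$ with $\rho_i=\rho$. When $(\beta,t)=(1,0)$, the exponents $\rho_2$ and $\rho_3$ are identical and are counted only once.

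**Theorem 2.** *Let $s>1$, $1\le p<\infty$, $\beta\ge1$, $t\ge0$ and $M>0$.*

(i) *We have*

$$\sup_{G\in\mathcal D}R_n(\mathcal B\cup\mathcal B^G,G)\ge c\,n^{-\rho}.$$

(ii) *There is an estimator $\hat f$, linear in the $Y_i$ and depending on $s,\beta,t,M$ but not on $G$, such that*

$$\sup_{G\in\mathcal D}\ \sup_{f\in\mathcal S^G}\big(\mathbb E\|\hat f-f\|_p^p\big)^{1/p}\le C\,n^{-\rho}(\log n)^{(N-1)/p}.$$

(iii) *For comparison, uniformly over $G\in\mathcal D$,*

$$R_n(\mathcal B^G,G)\le Cn^{-\rho_1},\qquad R_n(\mathcal B,G)\le Cn^{-\bar\rho},\qquad \bar\rho=\min\Big(\rho_1,\frac{s+1/p}{2s+\beta}\Big).$$

*The second bound carries an extra factor $(\log n)^{1/p}$ if the two terms defining $\bar\rho$ are equal.*

Thus $n^{-\rho}$ is the exact worst-case rate whenever $N=1$, whether or not the design is known. Combining the two classes costs a power of $n$ whenever $\rho<\bar\rho$. The rates in (iii) are of a familiar type (see Antoniadis *et al.* 2014 for $p=2$), and we include the short proof for completeness.

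The least favourable designs in (i) may depend on $n$, whereas Theorem 1 uses one design for all $n$. We do not determine whether the logarithm in (ii) is needed when $N>1$.

### 3.3. Illustration of the minimax results

*Densities bounded from above and below.* Take $\beta=1$ and $t=0$. Each ball has the rate $n^{-s/(2s+1)}$ for every finite $p$. The worst-case rate over the union is

$$n^{-s/(2s+1)}\quad\text{if }p<\frac{2s+1}{s-1},\qquad\qquad n^{-(p+1)/(3p)}\quad\text{if }p>\frac{2s+1}{s-1}.$$

*Quadratic loss.* For $p=2$ we have $\rho_2=1/2$, so $t$ plays no role. If $\beta$ is irrational, then $\rho=\bar\rho$ for every $s$. If $\beta>1$ is rational, then $\rho$ stays bounded away from $1/2$ as $s\to\infty$, while $\bar\rho\to1/2$.

For example, take $p=2$, $s=3$ and $1\le\beta<13/6$. Each ball can be estimated at the rate $n^{-3/7}$. So can the union, except at the single value $\beta=2$, where its worst-case rate is $n^{-5/12}$.

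### 3.4. Arbitrary designs

The additional lower bounds for the union come from pairs of functions, one in each ball. Such pairs are the only additional obstruction, whatever the design. Define the between-class modulus

$$\Omega_G(\delta)=\sup\{\|f_0-f_1\|_p:\ f_0\in\mathcal B,\ f_1\in\mathcal B^G,\ \|f_0-f_1\|_G\le\delta\}.$$

**Proposition 1.** *For any design $G$, put $T_n=R_n(\mathcal B,G)+R_n(\mathcal B^G,G)+\Omega_G(n^{-1/2})$. Then*

$$R_n(\mathcal B\cup\mathcal B^G,G)\ge T_n/10,\qquad R_{2n}(\mathcal B\cup\mathcal B^G,G)\le C\,T_n,$$

*where $C$ depends only on $p$.*

The proof, in Section 6.4, adapts the testing argument of Juditsky and Nemirovski (2021) to random design and expected loss. The two theorems do not depend on it.

## 4. Proofs

### 4.1. Tools

**Lemma 1.** *If $\|f_0-f_1\|_G\le\epsilon$, then $R_n(\{f_0,f_1\},G)\ge\|f_0-f_1\|_p/8$.*

*Proof.* This is Le Cam's two-point argument. The Kullback–Leibler divergence between the two sample laws is $n\|f_0-f_1\|_G^2/2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Under one of the laws, any given estimator therefore has error at least $\|f_0-f_1\|_p/2$ with probability at least $1/4$. □

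For the upper bounds we use the pointwise modulus of Donoho (1994):

$$w_{\mathcal F,G}(x)=\sup\{|u(x)|:\ u\in\mathcal F,\ \|u\|_G\le\epsilon\}.$$

**Proposition 2.** (i) *For any design $G$ and $\mathcal F\in\{\mathcal B,\mathcal B^G,\mathcal S^G\}$, we have $R_n(\mathcal F,G)\le C\|w_{\mathcal F,G}\|_p$, with $C$ depending only on $p$.*

(ii) *There is an estimator, linear in the $Y_i$ and depending only on $s$ and $\mathcal D$, such that*

$$\sup_{G\in\mathcal D}\ \sup_{f\in\mathcal S^G}\big(\mathbb E\|\hat f-f\|_p^p\big)^{1/p}\le C\sup_{G\in\mathcal D}\|w_{\mathcal S^G,G}\|_p .$$

**Proposition 3.** *Under the assumptions of Theorem 2,*

$$\sup_{G\in\mathcal D}\|w_{\mathcal S^G,G}\|_p^p\le C\epsilon^{2p\rho}\{\log(e/\epsilon)\}^{N-1}.$$

Proposition 3 is proved in Section 5, and Proposition 2 in Section 6. The remaining moduli are bounded using the next lemma.

**Lemma 2.** *Let $G$ be a Muckenhoupt design. There is $D<\infty$ such that, for all intervals $J'\subset J\subset[0,1]$,*

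$$G(J')\ge\tfrac12(|J'|/|J|)^D\,G(J). \tag{6}$$

*Moreover, for every bounded measurable $u$ and every polynomial $P$ of degree less than $s$,*

$$\sup_J|u|\le C\Big(\sup_J|u-P|+G(J)^{-1/2}\|u\|_G\Big). \tag{7}$$

*Here $D$ depends only on the exponent and constant in* (1), *and $C$ depends only on $D$ and $s$.*

*Proof.* By (1) and Hölder's inequality, $G(E)\le C(|E|/|J|)^{1-1/q}G(J)$ for $E\subset J$. Hence there is a fixed proportion, less than one, such that every subinterval occupying at least this proportion of $J$ carries at least half its mass. Iteration gives (6).

By Markov's inequality for the derivative of a polynomial, $|P|\ge\frac12\sup_J|P|$ on a subinterval of length at least $c|J|$. Thus (6) gives $\sup_J|P|\le CG(J)^{-1/2}\|P1_J\|_G$. The triangle inequality now yields (7). □

Since $\|F\circ G\|_G=\|F\|_2$, we may apply (7) to $F$, with the uniform design, a Taylor polynomial and $|J|=\epsilon^{2/(2s+1)}$. For every design $G$, this gives

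$$w_{\mathcal B^G,G}\le C\epsilon^{2s/(2s+1)}. \tag{8}$$

In the rest of this section, $\phi$ is a fixed nonzero $C^\infty$ function with compact support in $(1/2,1)$.

### 4.2. Proof of Theorem 1

*The design.* For $j\ge1$, consider the block $J_j=[1-1/j,\,1-1/(j+1)]$. Let $c_j$ be its centre and $\ell_j=1/\{2j(j+1)\}$ its half-length, and put $h_j=2^{-j}$. Choose $a>0$ such that $a|\phi'(y)|\le\frac12my^{m-1}$ for all $y$. For $-1\le x\le1$, define

$$H_j(x)=x^m+ah_j^m\phi(x/h_j),\qquad G(c_j+\ell_jx)=c_j+\ell_jH_j(x),$$

and set $G(1)=1$. Since $m$ is odd, $G$ maps each block increasingly onto itself. Its density satisfies

$$\tfrac12mx^{m-1}\le g(c_j+\ell_jx)\le\tfrac32mx^{m-1}.$$

If an interval $J$ lies in one block, (3) gives both (2) and $G(J)\ge c|J|(|J|/\ell_j)^{m-1}$. Otherwise, each nonempty $J\cap J_j$ contains an endpoint of $J_j$. Applying (3) to each such piece gives $G(J)\ge c|J|$, and (2) follows because $g$ is bounded. In all cases, (2) holds and $G(J)\ge c|J|^m$.

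*Proof of* (4). Apply (7) with a Taylor polynomial and $|J|=\epsilon^{2/(2s+m)}$. This gives $w_{\mathcal B,G}\le C\epsilon^{2s/(2s+m)}$. Both bounds now follow from (8) and Proposition 2(i).

*Proof of* (5). Fix a $C^\infty$ function $\chi$ with compact support in $(-1,1)$ such that $\chi(y)=y$ for $|y|\le1/2$. Let $j$ be the smallest index with $h_j^{3m}\le1/n$, and put

$$F(y)=\kappa\ell_j^s\,\chi\Big(\frac{y-c_j}{\ell_j}\Big),\qquad f_0(y)=\kappa\ell_j^s\,\chi\Big(\Big(\frac{y-c_j}{\ell_j}\Big)^m\Big),\qquad f_1=F\circ G .$$

For a small constant $\kappa$ independent of $j$, both $F$ and $f_0$ belong to $\mathcal B$.

The functions $f_0$ and $f_1$ vanish outside $J_j$. The numbers $x^m$ and $H_j(x)$ can differ only for $0<x<h_j$, and both then lie in $[0,1/2]$. Hence

$$(f_1-f_0)(c_j+\ell_jx)=\kappa a\,\ell_j^sh_j^m\,\phi(x/h_j).$$

The support of this difference has $G$-measure at most $h_j^m$. For $\kappa$ small, we obtain $\|f_1-f_0\|_G^2\le h_j^{3m}\le1/n$. On the other hand,

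$$\|f_1-f_0\|_p=c\,\ell_j^{s+1/p}h_j^{m+1/p},\qquad h_j\ge\tfrac12n^{-1/(3m)},\qquad \ell_j\ge c(\log n)^{-2}.$$

Lemma 1 gives (5).

*Proof of* (ii). Let $s\ge\max(D,2)$, with $D$ as in (6). Take $u=f_0+F\circ G\in\mathcal S^G$ with $\|u\|_G\le\epsilon$. Given $x$, choose an interval $J\ni x$ with $G(J)=\epsilon^{2/3}$. By (6), $|J|^s\le2\epsilon^{2/3}$.

Let $P$ be the Taylor polynomial of $f_0$ at $x$, plus the constant $F(G(x))$. Then $|u-P|\le|J|^s+G(J)$ on $J$. By (7), $|u(x)|\le C\epsilon^{2/3}$, and Proposition 2(i) completes the proof. □

### 4.3. Proof of Theorem 2

Part (ii) follows from Propositions 2(ii) and 3.

#### 4.3.1. Proof of part (i)

*The exponent $\rho_1$.* Take $G(x)=x^\beta$. The variables $G(X_i)$ are uniform, and $\|F\circ G\|_p\ge\beta^{-1/p}\|F\|_p$ for every $F$. Under the uniform design, the minimax $\mathbb L_p$ risk over $\mathcal B$ is at least $cn^{-s/(2s+1)}$ (Stone 1982). Hence $R_n(\mathcal B^G,G)\ge cn^{-\rho_1}$.

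For the other exponents we use a common scheme. Suppose that, for every $h\le1/4$ and every sufficiently small constant $\kappa$, we have $G\in\mathcal D$, $f_0\in\mathcal B$ and $f_1\in\mathcal B^G$ with

$$f_1(x)-f_0(x)=\kappa h^\gamma\Phi\Big(\frac{x-x_0}{h}\Big),\qquad G([x_0,x_0+h])\le Ch^\zeta. \tag{9}$$

Here $x_0\in\{0,1/2\}$, and $\Phi$ is a fixed nonzero continuous function supported in $[0,1]$. Taking $h=\frac14n^{-1/(2\gamma+\zeta)}$ and $\kappa$ small gives $\|f_1-f_0\|_G\le\epsilon$. Lemma 1 then yields the lower bound $cn^{-(\gamma+1/p)/(2\gamma+\zeta)}$.

*The exponent $\rho_2$.* If $\nu=s$, then $\rho_2>\rho_1$ and there is nothing to prove. Otherwise $\nu=1+t$, and we take

$$G(x)=x^\beta+ah^\nu\phi\Big(\frac{x-1/2}{h}\Big).$$

The density is perturbed by $ah^t\phi'((x-1/2)/h)$. This function is supported in $[1/2,3/4]$ and has $C^t$ norm at most $Ca$. Therefore $G\in\mathcal D$ for a small $a$ independent of $h$.

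Fix a $C^\infty$ function $\chi$ which vanishes near 0 and satisfies $\chi(y)=y$ for $y\ge2^{-\beta}$. Put $f_0(x)=\kappa\chi(x^\beta)$ and $f_1=\kappa\,\chi\circ G$. Then (9) holds with $x_0=1/2$, $\gamma=\nu$, $\zeta=1$ and $\Phi=a\phi$.

*The exponent $\rho_3$ when $\mu=s$.* Take $G(x)=x^\beta$, $f_0(x)=-\kappa h^s\phi(x/h)$ and $f_1=0$. Then (9) holds with $x_0=0$, $\gamma=s$ and $\zeta=\beta$.

*The exponent $\rho_3$ when $\mu<s$.* Here $\beta=m/k$ in lowest terms and $\mu=m$. Take

$$G(x)=x^\beta+ah^\beta\phi(x/h),\qquad f_0(x)=\kappa x^m,\qquad f_1(x)=\kappa\,G(x)^k .$$

The function $\theta$ of Definition 1 is

$$\theta(z)=\log\{1+a\psi(z-\log h)\},\qquad \psi(z)=\beta^{-1}e^{-(\beta-1)z}\phi'(e^z).$$

Since $\psi$ is smooth and compactly supported, $G\in\mathcal D$ for a small $a$ independent of $h$. Finally, (9) holds with $x_0=0$, $\gamma=m$, $\zeta=\beta$ and

$$\Phi(y)=\{y^\beta+a\phi(y)\}^k-y^m,\qquad y\ge0 .$$

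This function is nonzero, and it vanishes outside $(1/2,1)$ because $\beta k=m$. □

#### 4.3.2. Proof of part (iii)

The first bound follows from (8) and Proposition 2(i). For the second, put $r_0=\epsilon^{2/(2s+\beta)}$. Applying (7) with $J=[0,r_0]$ gives $w_{\mathcal B,G}\le Cr_0^s$ on this interval.

For $x>r_0$, let $h=(\epsilon^2x^{1-\beta})^{1/(2s+1)}\le x$ and $J=[x-h,x]$. Since $G(J)\ge e^{-M}hx^{\beta-1}$, (7) gives $w_{\mathcal B,G}(x)\le Ch^s$. Thus

$$\|w_{\mathcal B,G}\|_p^p\le Cr_0^{sp+1}+C\int_{r_0}^1(\epsilon^2x^{1-\beta})^{p\rho_1}\,dx .$$

This is $O(r_0^{sp+1}+\epsilon^{2p\rho_1})=O(\epsilon^{2p\bar\rho})$, with an extra logarithm when the two terms defining $\bar\rho$ are equal. Apply Proposition 2(i). □

## 5. The modulus of the sum of the two balls

Locally, a member of $\mathcal S^G$ is close to a combination of the functions $x^i$ and $G(x)^i$, $i<s$. These may be almost linearly dependent, so norms on their span are not equivalent uniformly in $G$. Away from the origin, we handle this by an argument that uses only the dimension of the span. Near the origin, we use the arithmetic of $\beta$.

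### 5.1. Away from the origin

Put $\rho_0=\min(\rho_1,\rho_2)$. Let $L(\delta)=\log(e/\delta)$ if $\rho_1=\rho_2$, and $L(\delta)=1$ otherwise.

**Lemma 3.** *Let $I\subset[0,1]$ be an interval of length $1/2$, and let $\Gamma:I\to[0,1]$ satisfy $\|\Gamma\|_{C^\nu(I)}\le B$. For $0<\delta\le1$ and $x\in I$, put*

$$W(x)=\sup\{|u(x)|:\ u=f_0+F\circ\Gamma,\ f_0,F\in\mathcal B,\ \|u\|_{\mathbb L_2(I)}\le\delta\}.$$

*Then $\int_IW^p\le C\delta^{2p\rho_0}L(\delta)$, where $C$ depends only on $s,\nu,p$ and $B$.*

*Proof.* Call the functions in this supremum admissible. Since $1\le\nu\le s$, the chain rule shows that they are uniformly bounded in $C^\nu(I)$. Extend them by zero, and apply (7) for the uniform design on subintervals of $I$ of length $\frac12\delta^{2/(2\nu+1)}$. For some $C_0\ge1$, we obtain

$$W\le\lambda_1:=C_0\delta^{2\nu/(2\nu+1)}. \tag{10}$$

This proves the lemma if $\nu=s$. Suppose that $\nu<s$, and put

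$$\lambda_0=\delta^{2s/(2s+1)},\qquad p_*=\frac{2s+1}{s-\nu}.$$

We shall prove that

$$|\{W>\lambda\}|\le C(\lambda_0/\lambda)^{p_*},\qquad 0<\lambda\le\lambda_1. \tag{11}$$

*Step 1: two scales.* Given a partition of $I$ into cells of length $h$, let $\Pi$ be the $\mathbb L_2$ projection onto piecewise polynomials of degree less than $\nu$. On each cell,

$$|\Pi u|\le C_1h^{-1/2}\|u\|_{\mathbb L_2(I)},\qquad |u-\Pi u|\le C_1h^\nu[u]_\nu, \tag{12}$$

where the seminorm is taken on that cell.

Let $h$ be the smallest integer power of 2 such that $C_1h^{-1/2}\delta\le\lambda/2$. Then $h\asymp\delta^2/\lambda^2$, and $\lambda\le\lambda_1$ implies $\lambda\le Ch^\nu$. Let $\ell$ be the largest integer power of 2 such that

$$h^\nu\ell^{s-\nu}\le\kappa\lambda,$$

where $\kappa$ is a small constant. For $\kappa$ small enough, $\ell\le1/2$. Moreover,

$$h/\ell\asymp(h^s/\lambda)^{1/(s-\nu)}\asymp(\lambda_0/\lambda)^{p_*}.$$

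If $h>\ell$, then (11) is trivial. Otherwise, divide $I$ into windows of length $\ell$, each a union of cells of length $h$. It suffices to show that, in every window $J$, the set $E=J\cap\{W>\lambda\}$ has measure at most $Ch$.

*Step 2: approximation in a window.* Let $x_0$ be the left endpoint of $J$, and let $T$ be the Taylor polynomial of $F$ at $\Gamma(x_0)$, containing all terms of degree less than $s$. The function

$$\tilde\Gamma(y)=\{\Gamma(x_0+\ell y)-\Gamma(x_0)\}/\ell$$

is bounded in $C^\nu[0,1]$, because $\nu\ge1$. On its range, the function $y\mapsto(F-T)(\Gamma(x_0)+\ell y)$ has $C^s$ norm at most $C\ell^s$. Composing these functions and rescaling gives $[(F-T)\circ\Gamma]_\nu\le C\ell^{s-\nu}$ on $J$. The Taylor remainder of $f_0$ satisfies the same bound.

Consider the following space of functions on $J$:

$$V=(\mathrm{Id}-\Pi)\operatorname{span}\{x^i,\ \Gamma(x)^i:\ 0\le i<s\}.$$

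Its dimension is at most $d=2\lceil s\rceil$. By (12), for every admissible $u$ there is $v\in V$ with

$$\sup_J|u-\Pi u-v|\le Ch^\nu\ell^{s-\nu}\le\eta:=\frac{\lambda}{10d}, \tag{13}$$

provided that $\kappa$ is small enough.

*Step 3: the measure of $E$.* Assume that $|E|>0$. For each $x\in E$, choose an admissible $u_x$ with $|u_x(x)|>\lambda$. Countably many of the open sets $\{|u|>\lambda\}$ cover $E$, so this choice can be made measurable and countably valued. Put $z_x=u_x-\Pi u_x$, and let $v_x$ be given by (13). The choice of $h$ implies that

$$\|z_x\|_{\mathbb L_2(I)}\le\delta,\qquad |v_x(x)|\ge\lambda/2-\eta\ge4d\eta .$$

Draw $x_1,\dots,x_{d+1}$ independently and uniformly from $E$. Since $\dim V\le d$, there are numbers $a_1,\dots,a_{d+1}$, not all zero, such that $\sum_ja_jv(x_j)=0$ for all $v\in V$. Choose $i$ with $|a_i|$ maximal and take $v=v_{x_i}$. Then

$$4d\eta\le|v_{x_i}(x_i)|\le\sum_{j\ne i}|v_{x_i}(x_j)|.$$

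Consequently, for every draw there is a pair $i\ne j$ with $|z_{x_i}(x_j)|\ge3\eta$.

For a fixed pair, conditioning on $x_i$ and applying Chebyshev's inequality bounds the probability of this event by $\delta^2/(9\eta^2|E|)$. Summing over the pairs gives

$$|E|\le\frac{d(d+1)\delta^2}{9\eta^2}\le Ch .$$

This proves (11).

*Step 4: integration.* By (10) and (11),

$$\int_IW^p\le\lambda_0^p+C\lambda_0^{p_*}\int_{\lambda_0}^{\lambda_1}\lambda^{p-p_*-1}\,d\lambda .$$

The sign of $p-p_*$ is that of $\rho_1-\rho_2$. For $p<p_*$, the bound is $C\delta^{2p\rho_1}$. For $p=p_*$, it is $C\delta^{2p\rho_1}\log(e/\delta)$. For $p>p_*$, it is

$$C\lambda_1^p(\lambda_0/\lambda_1)^{p_*}\le C\delta^{(2\nu p+2)/(2\nu+1)}=C\delta^{2p\rho_2}.\qquad\square$$

### 5.2. Near the origin

Let $\mathcal K$ be the set of functions $\Gamma$ on $[0,1]$ with $\Gamma(0)=0$, $\Gamma(1)=1$ and

$$e^{-2M}(y^\beta-x^\beta)\le\Gamma(y)-\Gamma(x)\le e^{2M}(y^\beta-x^\beta),\qquad x\le y .$$

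This set is compact in the supremum norm. For a polynomial $P$, let $\|P\|$ be the sum of the absolute values of its coefficients.

**Lemma 4.** *There is $C$ such that, for every $\Gamma\in\mathcal K$ and all polynomials $P,Q$ with $P(0)=0$, $\deg P<\mu$ and $\deg Q<s$,*

$$\|P\|+\|Q\|\le C\Big(\int_0^1(P+Q\circ\Gamma)^2x^{\beta-1}\,dx\Big)^{1/2}.$$

*Proof.* The integral is continuous on the compact set of triples $(P,Q,\Gamma)$ with $\|P\|+\|Q\|=1$. It suffices to show that it does not vanish there.

Suppose that $P=-Q\circ\Gamma$. Since $\Gamma$ maps onto $[0,1]$, both polynomials are nonzero, and both vanish at 0. Let $i,j\ge1$ be their respective orders of vanishing. As $\Gamma(x)\asymp x^\beta$, we must have $i=j\beta$. Then $\beta$ is rational and $m(\beta)\le i<\mu\le m(\beta)$, a contradiction. □

### 5.3. Proof of Proposition 3

If $(\beta,t)=(1,0)$, then $G$ is uniformly Lipschitz and $\|u\|_2\le e^{M/2}\|u\|_G$. After dividing $u$ by $e^{M/2}$, we apply Lemma 3 on each half of $[0,1]$, with $\Gamma=G$ and $\delta=\epsilon$. This proves the proposition in that case.

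In general, fix $G\in\mathcal D$ and write $w=w_{\mathcal S^G,G}$. Put $r_*=\epsilon^{2/(2\mu+\beta)}$. For $r_*\le r\le1$, define

$$\Gamma_r(x)=G(rx)/G(r),\qquad \delta_r=\epsilon r^{-\mu-\beta/2}\in[\epsilon,1].$$

We have $e^{-M}\le G(r)/r^\beta\le e^M$ and

$$\Gamma_r'(x)=\frac{r^\beta}{G(r)}\,\beta x^{\beta-1}\exp\{\theta(\log x+\log r)\}.$$

Hence $\Gamma_r\in\mathcal K$, and $\Gamma_r$ is bounded in $C^\nu[1/2,1]$ uniformly in $r$ and $G$.

Let $u=f_0+F\circ G\in\mathcal S^G$ with $\|u\|_G\le\epsilon$, and put $u_r(x)=u(rx)$. A change of variable gives

$$\int_0^1u_r^2\,x^{\beta-1}\,dx\le Cr^{-\beta}\epsilon^2=Cr^{2\mu}\delta_r^2. \tag{14}$$

Taylor expansion at 0 gives

$$f_0(rx)-f_0(0)=P(x)+e_0(x),\qquad f_0(0)+F(G(r)y)=Q(y)+e_1(y).$$

Here $P$ collects the terms of degree less than $\mu$, and $Q$ those of degree less than $s$. Since $\mu\le s$ and $\beta\ge1$,

$$\|e_0\|_{C^s[0,1]}\le Cr^\mu,\qquad \|e_1\|_{C^s[0,1]}\le CG(r)^s\le Cr^\mu .$$

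Now $u_r=(P+e_0)+(Q+e_1)\circ\Gamma_r$. By (14) and Lemma 4, $\|P\|+\|Q\|\le Cr^\mu$. Therefore, for a sufficiently large constant $A$,

$$u_r=Ar^\mu(\tilde f_0+\tilde F\circ\Gamma_r),\qquad \tilde f_0,\tilde F\in\mathcal B,\qquad \|\tilde f_0+\tilde F\circ\Gamma_r\|_{\mathbb L_2[1/2,1]}\le\delta_r. \tag{15}$$

Taking $r=r_*$ shows that $w\le2Ar_*^\mu$ on $[0,r_*]$. Hence

$$\int_0^{r_*}w^p\le Cr_*^{\mu p+1}=C\epsilon^{2p\rho_3}.$$

For $r\ge r_*$, we combine (15) with Lemma 3. Since $r^{\mu p+1}=(\epsilon/\delta_r)^{2p\rho_3}$, we obtain

$$\int_{r/2}^rw^p\le Cr^{\mu p+1}\delta_r^{2p\rho_0}L(\delta_r)=C\epsilon^{2p\rho_3}\delta_r^{2p(\rho_0-\rho_3)}L(\delta_r).$$

Sum this over the values $r=2^{-j}\ge r_*$, $j\ge0$. The corresponding intervals cover $[r_*,1]$, and the $\delta_r$ form an increasing geometric progression in $[\epsilon,1]$. The sum is at most a constant times

$$
\begin{cases}
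\epsilon^{2p\rho_3}&\text{if }\rho_3<\rho_0,\\
\epsilon^{2p\rho_0}L(\epsilon)&\text{if }\rho_3>\rho_0,\\
\epsilon^{2p\rho_0}L(\epsilon)\log(e/\epsilon)&\text{if }\rho_3=\rho_0 .
\end{cases}
$$

In each case this is the stated bound. □

## 6. The probability bounds

### 6.1. Kernels associated with the modulus

The following lemma is the classical duality of optimal recovery; see Donoho (1994).

**Lemma 5.** *Let $\mathcal F\in\{\mathcal B,\mathcal B^G,\mathcal S^G\}$ and $w=w_{\mathcal F,G}$. Then $w\ge\epsilon$, and there are kernels $K_x\in\mathbb L_2(G)$, piecewise constant in $x$, such that*

$$\sup_{u\in\mathcal F}\Big|u(x)-\int K_xu\,dG\Big|\le2w(x),\qquad \|K_x\|_G\le2w(x)/\epsilon. \tag{16}$$

*Proof.* The constant $\epsilon$ belongs to $\mathcal F$, so $w\ge\epsilon$. Let $|\cdot|_{\mathcal F}$ be the norm on the span of $\mathcal F$ whose unit ball is $\mathcal F$. By homogeneity,

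$$|u(x)|\le w(x)\big(|u|_{\mathcal F}+\|u\|_G/\epsilon\big).$$

Extend the functional $(u,u)\mapsto u(x)$ to $\operatorname{span}(\mathcal F)\times\mathbb L_2(G)$ by the Hahn–Banach theorem. Representing its second component by a kernel gives (16) without the factors 2.

Since $\mathcal F$ is equicontinuous, we can partition $[0,1]$ into finitely many intervals on which every $u\in\mathcal F$ oscillates by at most $\epsilon/2$. The same is then true of $w$. Using the kernel of one point in each interval gives (16). □

### 6.2. Known design: proof of Proposition 2(i)

We use the median of means (Nemirovsky and Yudin 1983). Put $b=\lceil p\rceil$. If $n<2b+1$, the zero estimator suffices, since $w\ge\epsilon$.

Otherwise, form $2b+1$ disjoint groups of $\lfloor n/(2b+1)\rfloor$ observations. In each group, take the average of $K_x(X_i)Y_i$. By (16) and the bound $\mathbb E(Y_i^2\mid X_i)\le5$, each average estimates $f(x)$ with mean squared error at most $Cw(x)^2$.

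Let $\hat f(x)$ be the median of these averages. Its error can exceed $zw(x)$ only if the errors of at least $b+1$ groups do so. By independence,

$$\mathbb P\{|\hat f(x)-f(x)|>zw(x)\}\le Cz^{-2(b+1)}.$$

Thus $\mathbb E|\hat f(x)-f(x)|^p\le Cw(x)^p$, and we integrate over $x$. □

### 6.3. Unknown design: proof of Proposition 2(ii)

Let $G_n$ be the empirical distribution function. Its quantile function $G_n^{-1}$ equals the order statistic $X_{(i)}$ on $((i-1)/n,i/n]$. Define

$$\tau(G,G')=\|G-G'\|_\infty+\|G^{-1}-G'^{-1}\|_2,\qquad Z=\tau(G_n,G)+\epsilon .$$

**Lemma 6.** *Uniformly over $G\in\mathcal D$, we have $\mathbb EZ^p\le C\epsilon^p$.*

*Proof.* The supremum norm is controlled by the inequality of Dvoretzky *et al.* (1956),

$$\mathbb P(\|G_n-G\|_\infty>z)\le Ce^{-2nz^2}.$$

For the quantiles, note that $(G^{1/\beta})'\ge c$ almost everywhere. Since $\beta\ge1$, it follows that

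$$|G^{-1}(y')-G^{-1}(y)|\le C|y'^{1/\beta}-y^{1/\beta}|\le C|y'-y|\,y^{1/\beta-1}.$$

Let $y\ge1/n$, $i=\lceil ny\rceil$ and $b=\max(p,2)$. The variable $G(X_{(i)})$ has a log-concave beta density. Its mean is within $1/n$ of $y$, and its variance is at most $2y/n$. For a real log-concave variable, the $\mathbb L_b$ norm is at most $C_b$ times the $\mathbb L_2$ norm (Borell 1974). Hence

$$\big(\mathbb E|G_n^{-1}(y)-G^{-1}(y)|^b\big)^{2/b}\le Cn^{-1}y^{2/\beta-1}.$$

For $y<1/n$, the left-hand side is at most 1. Integration and Minkowski's inequality give $(\mathbb E\|G_n^{-1}-G^{-1}\|_2^b)^{2/b}\le C/n$. □

*The estimator.* The designs in $\mathcal D$ are equicontinuous, and so are their inverses. Thus $\mathcal D$ contains a finite $\epsilon$-net for $\tau$. Let $\tilde G$ be a member of this net closest to $G_n$. Then

$$\tau(G_n,\tilde G)\le Z,\qquad \tau(G,\tilde G)\le2Z .$$

Let $K_x$ be the kernels of Lemma 5 for $\mathcal S^{\tilde G}$ and $\tilde G$, and write $\tilde w=w_{\mathcal S^{\tilde G},\tilde G}$. Put $k_x=K_x\circ\tilde G^{-1}$, so that $\|k_x\|_2\le2\tilde w(x)/\epsilon$.

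As in the algorithm of Kerkyacharian and Picard, we place the sorted observations on a regular grid. Let $Y^*$ be the step function equal, on $((i-1)/n,i/n]$, to the response observed at $X_{(i)}$. Define

$$\hat f(x)=\int_0^1k_x(y)Y^*(y)\,dy .$$

*Its error.* For $f=f_0+F\circ G\in\mathcal S^G$, put $\tilde f=f_0+F\circ\tilde G$. Both $f_0$ and $F$ are 1-Lipschitz, and $|G(G_n^{-1}(y))-y|\le\|G_n-G\|_\infty$. Consequently,

$$\|\tilde f-f\|_\infty\le2Z,\qquad \|f\circ G_n^{-1}-\tilde f\circ\tilde G^{-1}\|_2\le2Z .$$

Conditionally on the $X_i$, the variable $\hat f(x)$ is Gaussian with mean $\int k_x\,(f\circ G_n^{-1})$. Its variance is

$$\sum_{i=1}^n\Big(\int_{(i-1)/n}^{i/n}k_x\Big)^2\le\frac{\|k_x\|_2^2}{n}\le4\tilde w(x)^2 .$$

By (16) applied to $\tilde f$, its conditional bias is at most

$$2\tilde w(x)+2Z\|k_x\|_2+2Z\le8\tilde w(x)Z/\epsilon,$$

where we used $\tilde w\ge\epsilon$ and $Z\ge\epsilon$. Therefore

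$$\mathbb E\big(\|\hat f-f\|_p^p\mid X_1,\dots,X_n\big)\le C(Z/\epsilon)^p\|\tilde w\|_p^p .$$

Since $\tilde G\in\mathcal D$, Lemma 6 completes the proof. □

### 6.4. Proof of Proposition 1

By Lemma 1, $R_n(\mathcal B\cup\mathcal B^G,G)\ge\Omega_G(\epsilon)/8$. This risk also dominates the minimax risk over each ball, which proves the lower bound.

For the upper bound, write $\mathcal F_0=\mathcal B$ and $\mathcal F_1=\mathcal B^G$. From the first $n$ observations, construct estimators $\hat f_i$ with maximal risk over $\mathcal F_i$ at most $CR_n(\mathcal F_i,G)$. By projecting onto fine finite nets, we may assume that $\hat f_i$ takes finitely many values, all in $\mathcal F_i$.

Condition on these observations, and put $\Delta=\|\hat f_0-\hat f_1\|_p$. If $\Delta=0$, there is no choice to make. Otherwise, the sets

$$A_i=\{u\in\mathcal F_i:\|u-\hat f_i\|_p\le\Delta/4\},\qquad i=0,1,$$

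are nonempty, disjoint, convex and compact. Choose $u_i\in A_i$ minimizing $\delta=\|u_0-u_1\|_G$. Since both balls are convex and contain zero,

$$\Delta\le2\|u_0-u_1\|_p\le2\max(1,\delta/\epsilon)\,\Omega_G(\epsilon). \tag{17}$$

For each of the remaining $n$ observations, put

$$S_j=\big\{Y_j-\tfrac12(u_0+u_1)(X_j)\big\}(u_0-u_1)(X_j).$$

Select $\hat f_0$ if $\sum_jS_j\ge0$, and $\hat f_1$ otherwise.

Suppose that $f\in\mathcal F_0$; the other case is symmetric. If $f\notin A_0$, then $\Delta\le4\|\hat f_0-f\|_p$, so either choice has error at most $5\|\hat f_0-f\|_p$.

If $f\in A_0$, the minimality of $\delta$ gives $\int(f-u_0)(u_0-u_1)\,dG\ge0$. Hence $\mathbb ES_j\ge\delta^2/2$. Since the functions are bounded by 1 and the noise is Gaussian, $\mathbb E(S_j^2e^{|S_j|})\le C\delta^2$. For a small absolute constant $z>0$, we obtain

$$\mathbb Ee^{-zS_j}\le1-z\delta^2/2+Cz^2\delta^2\le e^{-c\delta^2}.$$

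Thus $\hat f_1$ is selected with probability at most $e^{-c\delta^2/\epsilon^2}$, and this choice increases the error by at most $\Delta$. By (17),

$$\Delta^pe^{-c\delta^2/\epsilon^2}\le C\,\Omega_G(\epsilon)^p .$$

Taking the expectation over the first sample proves the upper bound. □
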